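\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\par\noindent\textit{Proof.}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{A Threshold for Long-Horizon Team-Optimal Control of Mean-Field Coupled Markov Chains without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

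\begin{abstract}
This paper considers $n$ controlled Markov chains coupled through the empirical distribution of their states, and asks when they can operate near-optimally for a long time without communicating. The model is smooth and controllable, and it has a nondegenerate optimal steady state, which may be unstable. The answer is given by one number $\theta^*$, defined by a linearized problem for a single agent. If $\theta^*<1$, a common finite-memory strategy, independent of $n$ and of the horizon $T$, is within $\mathcal O(1/n+1/T)$ per step of the optimal mean-field sharing strategy, for horizons exponential in $n$. If $\theta^*>1$, every fully decentralized strategy loses at least order $1/\log n$ per step, even with unlimited memory, individual control laws and common randomness. This order cannot be improved. The threshold is not open-loop stability: a population can stabilize itself using only what each agent learns from its own transitions. We bound $\theta^*$ by the Fisher information of a transition and compute it asymptotically in a two-state model, where the largest tolerable instability scales as the two-thirds power of the control authority.
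\end{abstract}

\section{Introduction}
\subsection{Motivation}
Large populations of cooperating agents, such as flexible electric loads or robot swarms, are often modeled as controlled Markov chains that interact through the empirical distribution of their states, the mean-field. If the mean-field is announced at every step, a dynamic program gives the best common control law~\cite{AM}. The announcement requires a communication network, and a basic design question is whether this network is needed.

Arabneydi and Aghdam~\cite{AA} showed that on a fixed horizon it is not. They replace the mean-field by its deterministic prediction and lose only $\mathcal O(1/\sqrt n)$ with $n$ agents. The constant in their bound can grow exponentially with the horizon. This growth is real: the best operating point may be unstable, in which case the prediction fails after $\mathcal O(\log n)$ steps.

Large-population limits for discounted costs are obtained in~\cite{MP,Bauerle,SSY}. The average cost is treated in~\cite{Bauerle} and in~\cite{BK}, where near-optimality is proved under a bound on the Lipschitz constant of the dynamics. In~\cite{Hong}, an $\mathcal O(1/n)$ average-reward gap is achieved for weakly coupled processes by a centralized policy. Closest to our question, Kalise, Moschen and Pavliotis~\cite{KMP} hold interacting diffusions near an unstable steady state for an exponentially long time by broadcasting empirical moments. They also observe numerically that an open-loop control lasts for a time of order $\log n$. These results do not say when the broadcast is necessary.

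The failure of prediction does not settle the matter. Instability comes from the dependence of the transitions on the mean-field, and through this same dependence each agent's trajectory carries information about the mean-field. One agent cannot detect a fluctuation of size $1/\sqrt n$. However, if all agents bias their random actions by their own evidence, the population responds to the fluctuation at first order. The difficulty is to decide when this response is strong enough. Every agent has a different history, and actions also signal through the dynamics.

In this paper, we define a \emph{critical gain} $\theta^*$ and prove that it decides the question (Theorem~\ref{thm}). For $\theta^*<1$, communication is worth $\mathcal O(1/n)$ per step over long horizons. For $\theta^*>1$, it is worth at least order $1/\log n$. No intermediate rate occurs, except possibly at $\theta^*=1$, which we leave open. In contrast to~\cite{AA}, the horizon may be exponential in $n$, and there is a converse that covers all decentralized strategies. In contrast to~\cite{BK}, the dynamics may be unstable. In contrast to~\cite{KMP}, nothing is measured centrally or broadcast. In return, we assume more regularity than~\cite{AA} does.

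Several ingredients have precedents. In~\cite{BK26}, a population with private noisy observations acts on a hidden state through the conditional law of its actions, over a fixed horizon. Writing a linear response as a covariance with a score, and bounding it by Fisher information, is classical; see, e.g.,~\cite{DS}. The usefulness of periodic laws in decentralized control is known from~\cite{AndersonMoore}. Our threshold is similar in spirit to the data-rate and signal-to-noise theorems of~\cite{NE,BMF}, although there is no channel here other than the plant.

Section~\ref{sec:problem} describes the model, Section~\ref{sec:main} contains the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are collected in the Appendix.

\subsection{Notation}
For a finite set $\X$, $\Delta(\X)$ is the set of probability vectors and $\one_x$ is the unit vector at $x$. The indicator of an event is $\one(\cdot)$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\rho(\cdot)$ for the spectral radius. The vector $a_{0:t}$ stacks $a_0,\dots,a_t$, so that $\|a_{0:t}\|^2=\sum_{s\le t}\|a_s\|^2$. The derivative in direction $h$ is $\partial_h$. The letter $K$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the model.

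\section{Problem formulation}\label{sec:problem}
There are $n$ agents. At time $t\ge0$, agent $i$ has state $x^i_t\in\X$ and takes action $u^i_t\in\U$, where $\X$ and $\U$ are finite and $d:=|\X|-1\ge1$. Let $\mu_t\in\Delta(\X\times\U)$ be the empirical distribution of the pairs $(x^i_t,u^i_t)$. Its state marginal $m_t$ is the mean-field. Given the past and the current actions, the next states are independent, and
\begin{equation}\label{eq:model}
x^i_{t+1}\sim P(\cdot\,|\,x^i_t,u^i_t,m_t).
\end{equation}
For $\mu\in\Delta(\X\times\U)$ with state marginal $m$, define
\[
F(\mu):=\sum_{x,u}\mu(x,u)P(\cdot|x,u,m),\qquad c(\mu):=\sum_{x,u}\mu(x,u)\ell(x,u,m),
\]
where $\ell$ is the individual cost. The cost per step of a strategy $\mathbf g$ over horizon $T$ is
\[
J(\mathbf g):=\frac1T\,\E^{\mathbf g}\sum_{t=0}^{T-1}c(\mu_t).
\]
This is the time-invariant version of the model of~\cite{AA}. We allow randomized control laws, with actions drawn independently across agents in one of the following ways:
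\begin{align*}
&\textbf{Mean-field sharing:} && u^i_t\sim g_t(\cdot\,|\,x^i_t,m_t),\\
&\textbf{Fully decentralized:} && u^i_t\sim g^i_t(\cdot\,|\,x^i_{0:t},u^i_{0:t-1},\omega^0).
\end{align*}
Here $\omega^0$ is a common random variable, independent of the initial states and the noises. Strategies may depend on $n$ and $T$. A decentralized strategy of the form $u^i_t\sim g_t(\cdot|x^i_t)$ is called \emph{open-loop}. The certainty equivalent strategy of~\cite{AA} has this form.

\begin{Problem}
Let $J^*$ be the infimum of $J$ under mean-field sharing. Determine how small $J(\mathbf g)-J^*$ can be made by a fully decentralized strategy $\mathbf g$ when $T$ grows with $n$.
\end{Problem}

\section{Main Results}\label{sec:main}
The first two assumptions are in force throughout.

\begin{Assumption}\label{as:smooth}
The functions $P$ and $\ell$ are twice continuously differentiable in $m\in\Delta(\X)$, and $P>0$.
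\end{Assumption}

\begin{Assumption}\label{as:steady}
There is $\mu^*\in\Delta(\X\times\U)$, with state marginal $m^*$, support $\Su$ and cost $c^*:=c(\mu^*)$, such that $F(\mu^*)=m^*$. Moreover, there are $\alpha>0$ and a $C^2$ function $W$ on $\Delta(\X)$ such that, for all $\mu$,
\[
R(\mu):=c(\mu)-c^*+W(F(\mu))-W(m)\ \ge\ \alpha D(\mu),\qquad D(\mu):=\|\mu-\mu^*\|^2+\mu(\Su^c).
\]
The initial states are i.i.d.\ with law $m^*$.
\end{Assumption}

\begin{Remark}
Assumption~\ref{as:steady} is a strict dissipativity condition, the usual certificate that a steady state is optimal~\cite{AAR}. The term $\mu(\Su^c)$ says that unused actions are strictly suboptimal. No stability is assumed. Other initial laws are discussed in Remark~\ref{rem:initial}.
\end{Remark}

\begin{Lemma}\label{lem:cost}
Every strategy, whatever its information structure, satisfies
\[
J(\mathbf g)-c^*\ge\frac{\alpha}{T}\sum_{t<T}\E D(\mu_t)-K\Big(\frac1n+\frac1T\Big).
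\]
If all state-action pairs stay in $\Su$, then also $J(\mathbf g)-c^*\le\frac KT\sum_{t<T}\E\|\mu_t-\mu^*\|^2+K(\frac1n+\frac1T)$.
\end{Lemma}
\begin{Proof}
Given the past, $m_{t+1}$ has mean $F(\mu_t)$ and total variance at most $1/n$. Hence $|\E W(m_{t+1})-\E W(F(\mu_t))|\le K/n$. By telescoping, $J(\mathbf g)-c^*$ is within $K(1/n+1/T)$ of $\frac1T\sum_{t<T}\E R(\mu_t)$. This gives the first claim. The $C^2$ function $R$ attains its minimum $0$ at $\mu^*$, which is in the relative interior of $\Delta(\Su)$. Thus $R(\mu)\le K\|\mu-\mu^*\|^2$ on $\Delta(\Su)$, which gives the second claim.
\end{Proof}

We now linearize at the steady state. Note that $m^*>0$. Let $\V:=\{\delta\in\mathbb R^{\X}:\sum_x\delta(x)=0\}$, $\pi(u|x):=\mu^*(x,u)/m^*(x)$ and $P_*(y|x,u):=P(y|x,u,m^*)$. Define
\[
A_0\one_x:=\sum_u\pi(u|x)P_*(\cdot|x,u),\qquad \xi(x,u):=P_*(\cdot|x,u)-A_0\one_x,\qquad S_\delta(x,u,y):=\partial_\delta\log P(y|x,u,m^*).
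\]
Thus $\xi\in\V$ is the effect of an action, and $S_\delta$ is the score of a transition for a shift $\delta\in\V$ of the mean-field. With $(x,u,y)\sim\mu^*(x,u)P_*(y|x,u)$, define operators on $\V$ by
\[
A\delta:=A_0\delta+\E[S_\delta\one_y],\qquad \delta^\top\I\delta:=\E[S_\delta^2],\qquad \Gamma:=\E[\xi\xi^\top].
\]
Here $A$ is the Jacobian of the mean-field dynamics under $\pi$, and the symmetric operator $\I$ is the Fisher information of one transition. Let $\B$ be the range of $\Gamma$, that is, the span of $\{\xi(x,u):(x,u)\in\Su\}$. For $v\in\B$, the function $\phi_v:=\xi^\top\Gamma^{+}v$, with $\Gamma^+$ the pseudoinverse, satisfies
\begin{equation}\label{eq:phi}
\sum_u\pi(u|x)\phi_v(x,u)=0\quad\text{for all }x,\qquad \sum_{x,u}\mu^*(x,u)\phi_v(x,u)\xi(x,u)=v.
\end{equation}

\begin{Assumption}\label{as:control}
$\sum_{j<d}A^j\B=\sum_{j<d}A_0^j\B=\V$.
\end{Assumption}

These are the Kalman rank conditions for the population and for one agent in a frozen mean-field. They require $\pi$ to randomize in at least one state; deterministic $\pi$ is covered by Remark~\ref{rem:pure}. Under Assumption~\ref{as:control}, fix by pole placement a linear map $G:\V\to\B$ with $(A+G)^d=0$.

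\begin{Lemma}\label{lem:periodic}
Suppose that all agents use one rule, restarted with empty memory every $L$ steps. The rule selects only pairs in $\Su$. It depends on the agent's history since the restart and possibly, in a Lipschitz manner, on $m_t$. For an infinite population started from $z\in\Delta(\X)$, let $\Psi(z)$ be the state distribution at time $L$. Suppose that from $z=m^*$ all state-action distributions equal $\mu^*$, and that $\Psi$ has a derivative at $m^*$ of norm less than $1/2$. Then, with $K$ depending on the rule,
\[
J(\mathbf g)\le c^*+K(1/n+1/T)\qquad\text{for }T\le\exp(n/K).
\]
\end{Lemma}
\begin{Proof}
Within a period the histories take finitely many values. At each draw of actions or states, the conditional mean of their new empirical distribution is a Lipschitz function of the current one, and Hoeffding's inequality bounds the deviation from this mean. Iterating over one period, as in~\cite{AA}, gives random variables $\zeta_j$ with $\PP(\zeta_j>a)\le K\exp(-na^2/K)$ such that, for $0\le t<L$,
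\[
\|m_{(j+1)L}-\Psi(m_{jL})\|\le\zeta_{j+1},\qquad \|\mu_{jL+t}-\mu^*\|\le K\|m_{jL}-m^*\|+\zeta_{j+1}.
\]
The same tail bound holds for $\zeta_0:=\|m_0-m^*\|$. Choose $a_0>0$ such that $\|\Psi(z)-m^*\|\le\frac12\|z-m^*\|$ whenever $\|z-m^*\|\le2a_0$. On the event that $\zeta_j\le a_0$ for all $j\le T$, induction gives $\|m_{jL}-m^*\|\le\sum_{k\le j}2^{k-j}\zeta_k\le 2a_0$. Since $\E\zeta_k^2\le K/n$, it follows that
\[
\E\|\mu_t-\mu^*\|^2\le K/n+KT\exp(-na_0^2/K),\qquad t<T.
\]
Lemma~\ref{lem:cost} completes the proof.
\end{Proof}

Under Assumption~\ref{as:control}, consider the mean-field sharing law $\pi(u|x)(1+\phi_{G\Pi(m-m^*)}(x,u))$, where $\Pi$ is the projection onto a small ball around $0$ in $\V$. By \eqref{eq:phi}, its Jacobian is $A+G$. Lemma~\ref{lem:cost} and Lemma~\ref{lem:periodic} with $L=d$ give
\begin{equation}\label{eq:Jstar}
|J^*-c^*|\le K(1/n+1/T)\qquad\text{for }T\le\exp(n/K).
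\end{equation}

Next we describe the feedback that a population can generate without sharing. A probability law $\sigma$ on single-agent paths $(x_t,u_t)_{t\ge0}$ is \emph{neutral} if $x_{t+1}\sim P_*(\cdot|x_t,u_t)$ given the past, and $(x_t,u_t)\sim\mu^*$ for every $t$. Actions may depend on the whole history. The set $\Sigma$ of neutral laws is convex. It contains the law $\sigma^*$ that always draws $u_t$ from $\pi(\cdot|x_t)$.

For a sequence $\delta=(\delta_t)_{t\ge0}$ in $\V$, define the accumulated score and its size by
\[
H_t[\delta]:=\frac{\delta_0(x_0)}{m^*(x_0)}+\sum_{s<t}S_{\delta_s}(x_s,u_s,x_{s+1}),\qquad
N_t[\delta]^2:=\sum_x\frac{\delta_0(x)^2}{m^*(x)}+\sum_{s<t}\delta_s^\top\I\delta_s .
\]
The seminorm $N_t$ is nondecreasing in $t$, and $N_t[\delta]\le K\|\delta_{0:t}\|$. We omit $[\delta]$ when it is clear and write $\xi_t:=\xi(x_t,u_t)$. If a neutral law is switched to $\pi$ from time $\tau$ on, it remains neutral, and $\E[H_t\xi_t]=0$ for $t\ge\tau$. To a pair $(\sigma,\delta)$ we attach the \emph{residuals} and \emph{defects}
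\[
r_t:=\delta_t-\E_\sigma[H_t\one_{x_t}],\qquad e_t:=\delta_{t+1}-A\delta_t-\E_\sigma[H_t\xi_t].
\]

\begin{Lemma}\label{lem:score}
Under every $\sigma\in\Sigma$, $H_t$ is a centered martingale with $\E_\sigma H_t^2=N_t^2$ and $\E_\sigma|H_t|\ge N_t/K$. Moreover,
\begin{equation}\label{eq:residual}
r_0=0,\qquad e_t=r_{t+1}-A_0r_t,\qquad \|\delta_t-r_t\|\le N_t.
\end{equation}
\end{Lemma}
\begin{Proof}
The martingale property follows from $\sum_yP_*(y|x,u)S_\delta(x,u,y)=0$, and the variance follows from neutrality. Each term of $H_t$ is a function of a variable with a fixed law on a finite set, so it is bounded by $K$ times its standard deviation. Azuma's inequality then gives $\E H_t^4\le KN_t^4$. The lower bound follows from H\"older's inequality $\E H_t^2\le(\E|H_t|)^{2/3}(\E H_t^4)^{1/3}$. Finally, $\|\E[H_t\one_{x_t}]\|\le\E|H_t|\le N_t$, and
\[
\E[H_{t+1}\one_{x_{t+1}}]=\E[H_tP_*(\cdot|x_t,u_t)]+(A-A_0)\delta_t=A_0\E[H_t\one_{x_t}]+\E[H_t\xi_t]+(A-A_0)\delta_t .
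\]
This proves \eqref{eq:residual}.
\end{Proof}

\begin{Definition}
A vector $\delta_0\in\V$ is \emph{cancellable with gain} $\theta>0$ if, for some $\sigma\in\Sigma$, the solution of
\begin{equation}\label{eq:response}
\delta_{t+1}=A\delta_t+\theta\,\E_\sigma\big[H_t[\delta]\,\xi_t\big]
\end{equation}
reaches $0$ in finite time. The \emph{critical gain} is
\[
\theta^*:=\inf\{\theta>0:\text{ every }\delta_0\in\V\text{ is cancellable with gain }\theta\}.
\]
\end{Definition}

Mixing $\sigma$ with $\sigma^*$ scales down the last term of \eqref{eq:response}. Hence cancellability with one gain implies cancellability with every larger gain. The definition involves neither $n$ nor $T$. The law $\sigma$ may depend on $\delta_0$, as if the agents knew the direction of the fluctuation. For a prescribed finite sequence $\delta$, the existence of $\sigma$ is a linear feasibility problem.

The next five lemmas lead to the converse. The first shows that agents can produce any correction that is small compared with the information they have accumulated.

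\begin{Lemma}\label{lem:steer}
Under Assumption~\ref{as:control} there is $c_0>0$ with the following property. Let $\delta$ be any sequence in $\V$. Let $w_t\in\B$ satisfy $w_t=0$ for $t\le d$ and $\|w_t\|\le c_0N_{t-1}[\delta]$ for $t>d$. Then some $\sigma\in\Sigma$ satisfies $\E_\sigma[H_t[\delta]\xi_t]=w_t$ for all $t$.
\end{Lemma}
\begin{Proof}
See Appendix~\ref{app:steer}.
\end{Proof}

We say that $\sigma\in\Sigma$ \emph{$\eta$-cancels} $\delta_0$ if there is a sequence $\delta$ starting at $\delta_0$ such that $\delta_t$ and $e_t$ vanish for large $t$, and $\|e_{0:t}\|\le\eta N_t$ for all $t$.

\begin{Lemma}\label{lem:repair}
Under Assumption~\ref{as:control}, for every $\kappa>0$ there is $\eta>0$ such that the following holds. If $\sigma$ $\eta$-cancels $\delta_0$, then $\delta_0$ is cancellable with gain $1+\kappa$. If $\sigma=\sigma^*$, it is cancellable with gain $\kappa$.
\end{Lemma}
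\begin{Proof}
We add a subpopulation of mass $\kappa$ that removes the defects. Put $h_0:=0$ and
\[
h_{t+1}:=Ah_t+\E_\sigma[H_t[h]\xi_t]+\kappa w_t-e_t,\qquad \kappa w_t:=\one(t>d)\big(Gh_t-\E_\sigma[H_t[h]\xi_t]\big)\in\B .
\]
The first $d+1$ steps are linear with bounded coefficients, and afterwards $h_{t+1}=(A+G)h_t-e_t$. Since $A+G$ is nilpotent, $h_t$ vanishes for large $t$, and $\|h_{0:t}\|\le K\|e_{0:t-1}\|\le K\eta N_{t-1}[\delta]$. Therefore
\[
\kappa\|w_t\|\le K\eta N_{t-1}[\delta],\qquad N_{t-1}[\delta+h]\ge(1-K\eta)N_{t-1}[\delta].
\]
For small $\eta$, Lemma~\ref{lem:steer} applies to $\tilde\delta:=\delta+h$ and $w$. It yields $\sigma'\in\Sigma$ with
\[
\tilde\delta_{t+1}=A\tilde\delta_t+\E_\sigma[H_t[\tilde\delta]\xi_t]+\kappa\,\E_{\sigma'}[H_t[\tilde\delta]\xi_t].
\]
This is \eqref{eq:response} for the law $(\sigma+\kappa\sigma')/(1+\kappa)$ and gain $1+\kappa$. If $\sigma=\sigma^*$, the middle term vanishes, and we use $\sigma'$ with gain $\kappa$.
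\end{Proof}

The next lemma shows that a perturbation can be faded out if its accumulated information ever stalls.

\begin{Lemma}\label{lem:taper}
Let $k\ge1$ and $t\ge0$ be integers. Suppose that $(\sigma,\delta)$ satisfies $\|r_{0:s}\|\le N_s/k$ for all $s\le t+k$, and that $N_{t+k}\le(1+k^{-2})N_t$. Then some $\sigma'\in\Sigma$ $(K/\sqrt k)$-cancels $\delta_0$. If $\sigma=\sigma^*$, one can take $\sigma'=\sigma^*$.
\end{Lemma}
\begin{Proof}
By \eqref{eq:residual}, $\|\delta_s\|\le2N_s$ for $s\le t+k$. Hence $N_{s+1}\le KN_s$ and $\|e_{0:s}\|\le K\|r_{0:s+1}\|\le KN_s/k$ for $s<t+k$.

Let $\tau$ be an independent time, uniform on $\{t+1,\dots,t+k\}$. Let $\sigma'$ follow $\sigma$ and switch to $\pi$ at time $\tau$. Put $\lambda_s:=\PP(\tau>s)$ and $\delta'_s:=\lambda_s\delta_s$. Then $\E_{\sigma'}[H_s[\delta']\xi_s]=\lambda_s\E_\sigma[H_s[\delta']\xi_s]$, so the defects of $(\sigma',\delta')$ are
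\[
e'_s=\lambda_se_s+(\lambda_{s+1}-\lambda_s)\delta_{s+1}+\lambda_s\E_\sigma[H_s[\delta-\delta']\xi_s].
\]
Both $\delta'_s$ and $e'_s$ vanish for $s\ge t+k$, and $e'_s=e_s$ for $s<t$. For the remaining $k$ values of $s$, the last two terms have norm at most $KN_t/k$, because
\[
\|\delta_{s+1}\|\le4N_t,\qquad N_s[\delta-\delta']^2\le N_{t+k}^2-N_t^2\le3N_t^2/k^2 .
\]
Thus $\|e'_{0:s}\|\le Kk^{-1/2}N_{\min(s,t)}[\delta]\le Kk^{-1/2}N_s[\delta']$ for all $s$.
\end{Proof}

Let $\Sigma'$ be either $\Sigma$ or $\{\sigma^*\}$. A vector $\bar\delta\in\V$ \emph{resists} $\Sigma'$ if, for some $\eta>0$, no law in $\Sigma'$ $\eta$-cancels it. Such a vector is nonzero, and we normalize it so that $\sum_x\bar\delta(x)^2/m^*(x)=1$.

\begin{Lemma}\label{lem:growth}
Let $\bar\delta$ resist $\Sigma'$. There are $\beta>1$, $\epsilon_1>0$ and $t_1\in\mathbb N$ such that the following holds for every $L\ge1$, every $\sigma\in\Sigma'$ and every sequence with $\delta_0=\bar\delta$. If
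\begin{equation}\label{eq:smallres}
\|r_t\|\le\epsilon_1\big(\|\delta_{0:t-1}\|+t\big)+\one(t>t_1),\qquad 1\le t\le L,
\end{equation}
then $N_L\ge\beta^L/2$.
\end{Lemma}
\begin{Proof}
Choose $k$ such that $K/\sqrt k\le\eta$ in Lemma~\ref{lem:taper}, and put $\beta:=(1+k^{-2})^{1/k}$. We show by induction that $\|r_{0:t}\|\le N_t/k$ for $t\le L$. This is clear for $t=0$. Suppose that it holds at all times before $t$. By Lemma~\ref{lem:taper}, $N_{s+k}\ge\beta^kN_s$ whenever $s+k<t$. Since $N$ is nondecreasing and $\beta^k\le2$,
\begin{equation}\label{eq:geometric}
N_{s'}\ge\tfrac12\beta^{s'-s}N_s,\qquad s\le s'\le t.
\end{equation}
Also $N_0=1$ and $\|\delta_j\|\le2N_j$ for $j<t$. Hence there is $C$, depending only on $\beta$, such that for $1\le s\le t$,
\[
\|\delta_{0:s-1}\|+s\le CN_s,\qquad \one(s>t_1)\le2\beta^{-t_1}N_s,\qquad \sum_{j\le t}N_j^2\le C^2N_t^2 .
\]
By \eqref{eq:smallres}, $\|r_{0:t}\|\le C(C\epsilon_1+2\beta^{-t_1})N_t$. This is at most $N_t/k$ if $\epsilon_1$ is small and $t_1$ is large, which closes the induction. The claim is \eqref{eq:geometric} with $s=0$ and $s'=t=L$.
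\end{Proof}

\begin{Lemma}\label{lem:escape}
If some vector resists $\Sigma$, then every fully decentralized strategy satisfies
\begin{equation}\label{eq:lower}
J(\mathbf g)\ge c^*+\frac1{K\log n}\qquad\text{for }n\ge K,\quad T\ge K\log n.
\end{equation}
If some vector resists $\{\sigma^*\}$, then every open-loop strategy satisfies \eqref{eq:lower}.
\end{Lemma}
\begin{Proof}
See Appendix~\ref{app:escape}.
\end{Proof}

\begin{Theorem}\label{thm}
Let Assumptions~\ref{as:smooth}--\ref{as:control} hold.
\begin{enumerate}
\item[(i)] If $\theta^*<1$, there is a fully decentralized strategy $\mathbf g$ such that
\[
|J(\mathbf g)-J^*|\le K\Big(\frac1n+\frac1T\Big)\qquad\text{for all }T\le\exp(n/K).
\]
It is periodic, has finite memory, is the same for all agents, uses no common randomness, and does not depend on $n$ or $T$.
\item[(ii)] If $\theta^*>1$, every fully decentralized strategy $\mathbf g$ satisfies \eqref{eq:lower}, and
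\[
J(\mathbf g)-J^*\ge\frac1{K\log n}\qquad\text{for }n\ge K,\quad K\log n\le T\le\exp(n/K).
\]
\end{enumerate}
\end{Theorem}
\begin{Proof}
\textbf{Step 1:} We compute the Jacobian of a block. Fix $\sigma\in\Sigma$ and a length $L$. In the block $(\sigma,L)$, each agent erases its memory and then draws $u_t$ from $\sigma(\cdot\,|x_{0:t},u_{0:t-1})$ for $L$ steps. Since $m^*>0$ and $P_*>0$, every history that can occur has positive $\sigma$-probability. The rule is therefore well defined and selects only pairs in $\Su$.

In an infinite population with state distributions $z_0,z_1,\dots$, a path up to time $t$ has probability
\[
z_0(x_0)\prod_{s<t}\sigma(u_s|x_{0:s},u_{0:s-1})\,P(x_{s+1}|x_s,u_s,z_s),
\]
and $z_t$ is the law of $x_t$. For $z_0=m^*$, this path law is $\sigma$, so all state-action distributions equal $\mu^*$. Let $\delta_t$ be the derivative of $z_t$ at $z_0=m^*$ in direction $\delta_0$. Differentiating the product gives $\delta_t=\E_\sigma[H_t[\delta]\one_{x_t}]$. The residuals vanish, so by \eqref{eq:residual} the defects vanish. The Jacobian of the block is thus the linear map $\delta_0\mapsto\delta_L$ defined by \eqref{eq:response} with $\theta=1$.

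\textbf{Step 2:} We remove one direction at a time. If $\theta^*<1$, Step 1 shows that every vector of $\V$ lies in the kernel of the Jacobian of some block. Suppose that blocks with Jacobians $M_1,\dots,M_j$ have been chosen and that $M_j\cdots M_1\ne0$, the empty product being the identity. Choose the next block so that $M_{j+1}$ annihilates a nonzero vector in the range of this product. The rank of the product then drops. After at most $d$ blocks it is zero.

Let $\mathbf g$ repeat these blocks cyclically. Memory is erased between blocks, so the map $\Psi$ of one cycle is the composition of the block maps, and its derivative at $m^*$ is zero. Part (i) follows from Lemmas~\ref{lem:cost} and~\ref{lem:periodic} and \eqref{eq:Jstar}.

\textbf{Step 3:} If $\theta^*>1$, choose $\kappa>0$ with $1+\kappa<\theta^*$. Some vector is not cancellable with gain $1+\kappa$. By Lemma~\ref{lem:repair} it resists $\Sigma$, and Lemma~\ref{lem:escape} gives \eqref{eq:lower}. Together with \eqref{eq:Jstar}, and after enlarging $K$, this proves (ii).
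\end{Proof}

\begin{Remark}
Theorem~\ref{thm} is a certainty equivalence principle for fluctuations. Each block is designed as if the direction of the fluctuation were known. Away from the threshold, if such designs fail, then no use of memory, roles, signaling or common randomness succeeds. If $\theta^*<\theta<1$, mixing with $\sigma^*$ shows that only a randomly chosen fraction $\theta$ of the agents needs to use memory in each block.
\end{Remark}

\begin{Remark}\label{rem:initial}
The proof of \eqref{eq:lower} applies to any initial condition. It also applies if the entire joint history is broadcast at the start of each of the windows of length $\Theta(\log n)$ used there. Theorem~\ref{thm} extends to i.i.d.\ initial states whose law can be steered sufficiently close to $m^*$ by finitely many open-loop laws, since the transient adds $\mathcal O(1/T)$ in Lemma~\ref{lem:periodic}.
\end{Remark}

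The following result relates $\theta^*$ to the linearized model.

\begin{Proposition}\label{prop:bounds}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:control}, $\theta^*$ is finite, and $\theta^*=0$ if and only if $\rho(A)\le1$.
\item[(b)] If $1<\varrho<\rho(A)$ and $A$ has no eigenvalue of modulus $\varrho$, then
\[
\theta^*\ \ge\ \frac{\sqrt{\varrho^2-1}}{\max_{|\zeta|=\varrho}\big\|\I^{1/2}(\zeta I-A)^{-1}\Gamma^{1/2}\big\|}.
\]
\item[(c)] If $\rho(A)>1$, some vector resists $\{\sigma^*\}$. Hence every open-loop strategy satisfies \eqref{eq:lower}.
\end{enumerate}
\end{Proposition}
\begin{Proof}
See Appendix~\ref{app:bounds}.
\end{Proof}

Thus, in the whole range $0<\theta^*<1$, private memory reduces the gap from at least order $1/\log n$ to $\mathcal O(1/n)$ on long horizons.

\begin{Remark}\label{rem:pure}
If $\pi$ is deterministic, then $\Sigma=\{\sigma^*\}$ and Assumption~\ref{as:control} fails. The threshold is then ordinary stability. For $\rho(A)<1$, Lemma~\ref{lem:periodic} applies to $\pi$ with $L$ large. For $\rho(A)>1$, Proposition~\ref{prop:bounds}(c) and Lemma~\ref{lem:escape} give \eqref{eq:lower} for all fully decentralized strategies.
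\end{Remark}

Both sides of the threshold occur already with two states. Let $\X=\U=\{-1,1\}$ and $\bar m:=m(1)-m(-1)$. For $\lambda>0$ and $0<b<1/2$, let
\begin{equation}\label{eq:example}
P(y|x,u,m)=\frac12+\frac y2\Big(\frac12\tanh\big(2(1+\lambda)\bar m\big)+b\,u\,\one(x=1)\Big),\qquad \ell(x,u,m)=\bar m^2+\one(x=u=-1).
\end{equation}
The agents tend to follow the majority, while the team wants an even split. The instability is $\lambda$ and the control authority is $b$.

\begin{Proposition}\label{prop:example}
Model \eqref{eq:example}, with uniform initial law, satisfies Assumptions~\ref{as:smooth}--\ref{as:control} with $A=1+\lambda$. As $(\lambda,b)\to(0,0)$,
\[
\theta^*=(1+o(1))\sqrt{\frac{16\pi}{27}}\ \frac{\lambda^{3/2}}{b}.
\]
\end{Proposition}
\begin{Proof}
See Appendix~\ref{app:example}.
\end{Proof}

In this model, therefore, the transition between the two rates takes place at $\lambda\sim(27/16\pi)^{1/3}b^{2/3}$.

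The restriction $T\le\exp(n/K)$ comes from rare large deviations. It disappears when the agents are able to recover from them.

\begin{Corollary}\label{cor:average}
Let Assumptions~\ref{as:smooth}--\ref{as:control} hold, and suppose that some action $u^0$ satisfies $P(\cdot|x,u^0,m)=m^*$ for all $x$ and $m$. For the criterion $\limsup_{T\to\infty}J$, the difference between the optimal fully decentralized cost and the optimal mean-field sharing cost is $\mathcal O(1/n)$ if $\theta^*<1$. It is of exact order $1/\log n$ if $\theta^*>1$.
\end{Corollary}
\begin{Proof}
When all agents use $u^0$, the system restarts from i.i.d.\ states with law $m^*$, at bounded cost. Do this after every $n$ steps of the strategies constructed above. Together with Lemma~\ref{lem:cost}, this shows that the sharing optimum is $c^*+\mathcal O(1/n)$, and that the same holds for the decentralized optimum if $\theta^*<1$.

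If $\theta^*>1$, the lower bound is \eqref{eq:lower}. For the upper bound, note that under $\pi$, Lipschitz continuity gives $\E\|\mu_t-\mu^*\|^2\le K^{t+1}/n$ with $K\geq2$. Restart after every $\lfloor\frac12\log_Kn\rfloor$ steps and apply Lemma~\ref{lem:cost}.
\end{Proof}

Such an action, with a sufficiently large cost, can be added to any model without affecting the assumptions or $\theta^*$. Hence the order in Theorem~\ref{thm}(ii) cannot be improved.

\section{Conclusions}\label{sec:conclusion}
We have determined when a large team of mean-field coupled Markov chains can hold a nondegenerate optimal steady state without communication. The criterion is a single-agent quantity $\theta^*$, which compares the instability of the mean-field with the feedback that agents can extract from their own transitions. Below the threshold, a finite-memory strategy matches mean-field sharing up to $\mathcal O(1/n+1/T)$ per step for exponentially long. Above it, all decentralized strategies lose at least order $1/\log n$. The critical case $\theta^*=1$, the efficient computation of $\theta^*$, and models whose optimal operation is not a steady state remain open.

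\begin{thebibliography}{99}
\bibitem{AM} J. Arabneydi and A. Mahajan, ``Team optimal control of coupled subsystems with mean-field sharing,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.
\bibitem{AA} J. Arabneydi and A. G. Aghdam, ``A certainty equivalence result in team-optimal control of mean-field coupled Markov chains,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017; arXiv:2012.01020.
\bibitem{MP} M. Motte and H. Pham, ``Mean-field Markov decision processes with common noise and open-loop controls,'' \emph{Ann. Appl. Probab.}, vol. 32, no. 2, 2022.
\bibitem{Bauerle} N. B\"auerle, ``Mean field Markov decision processes,'' \emph{Appl. Math. Optim.}, vol. 88, no. 1, 2023.
\bibitem{SSY} S. Sanjari, N. Saldi, and S. Y\"uksel, ``Optimality of symmetric independent policies under decentralized mean-field information sharing for stochastic teams and equivalence with McKean--Vlasov control of a representative agent,'' arXiv:2404.04957.
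\bibitem{BK} E. Bayraktar and A. D. Kara, ``Infinite horizon average cost optimality criteria for mean-field control,'' \emph{SIAM J. Control Optim.}, vol. 62, no. 5, 2024.
\bibitem{Hong} Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132.
\bibitem{KMP} D. Kalise, L. M. Moschen, and G. A. Pavliotis, ``Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees,'' arXiv:2612.45336.
\bibitem{BK26} E. Bayraktar and A. D. Kara, ``Mean-field control with a common hidden state under decentralized observations,'' arXiv:2606.19639.
\bibitem{DS} A. Dechant and S.-i. Sasa, ``Fluctuation--response inequality out of equilibrium,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 117, 2020.
\bibitem{AndersonMoore} B. D. O. Anderson and J. B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol. 26, 1981.
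\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{BMF} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{AAR} D. Angeli, R. Amrit, and J. B. Rawlings, ``On average performance and stability of economic model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:steer}}\label{app:steer}
In Steps 1 and 2, $\sigma$ is any neutral law whose action probabilities are at least $\pi/2$ after every history.

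\textbf{Step 1:} We show that for $t\ge d$ and every $b\in\mathbb R^{\X}$,
\begin{equation}\label{eq:spread}
\epsilon:=\E_\sigma|H_t-b(x_t)|\ge N_t/K.
\end{equation}
Let $\sigma'$ be $\sigma$ switched to $\pi$ at time $t-d$. On histories up to $x_t$ we have $\sigma'\le2^d\sigma$, so $\E_{\sigma'}|H_t-b(x_t)|\le2^d\epsilon$. Let $0\le j<d$ and $s:=t-1-j$. Under $\sigma'$, condition once on $(x_{0:s},u_{0:s})$ and once on $(x_{0:s},u_{0:s-1})$. Both conditional expectations of $H_t$ equal $H_s$, while those of $b(x_t)$ differ by $b^\top A_0^j\xi_s$. Therefore
\[
\sum_{x,u}\mu^*(x,u)\,|b^\top A_0^j\xi(x,u)|\le2^{d+1}\epsilon,\qquad 0\le j<d.
\]
By Assumption~\ref{as:control}, $b$ is within $K\epsilon$ of a constant vector. Since $\E_\sigma H_t=0$, we also have $|b^\top m^*|\le\epsilon$. Hence $\|b\|\le K\epsilon$ and $\E_\sigma|H_t|\le K\epsilon$. Lemma~\ref{lem:score} gives \eqref{eq:spread}.

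\textbf{Step 2:} Let $t>d$ and $Y_t:=H_t-\E_\sigma[H_t|x_t]$. Fix $x\in\X$ and a map $\gamma:\X\to\U$ whose graph lies in $\Su$. Given $(x_{0:t-1},u_{0:t-2})$, the event $\{u_{t-1}=\gamma(x_{t-1}),\,x_t=x\}$ has probability at least $1/K$. On this event, $Y_t=H_{t-1}-b(x_{t-1})$ for a deterministic function $b$. By \eqref{eq:spread} at time $t-1$,
\begin{equation}\label{eq:spread2}
\E_\sigma\big[|Y_t|\,\big|\,x_t=x\big]\ge N_{t-1}/K.
\end{equation}

\textbf{Step 3:} We construct $\sigma$ inductively. Suppose that it has been defined up to $x_t$, with the correct marginals and with action probabilities at least $\pi/2$. If $w_t=0$, use $\pi$ at time $t$. Otherwise, \eqref{eq:spread2} applies to the continuation of this law by $\pi$, and we put
\[
U_t:=\frac{\operatorname{sgn}Y_t-\E[\operatorname{sgn}Y_t\,|\,x_t]}{\E[\,|Y_t|\;|\,x_t]},\qquad
\sigma(u\,|\,x_{0:t},u_{0:t-1}):=\pi(u|x_t)\big(1+U_t\,\phi_{w_t}(x_t,u)\big).
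\]
Since $|U_t|\le K/N_{t-1}$, we have $|U_t\phi_{w_t}|\le1/2$ if $c_0$ is small. By \eqref{eq:phi}, the formula defines a probability vector that is at least $\pi/2$. As $\E[U_t|x_t]=0$, the pair $(x_t,u_t)$ has law $\mu^*$. As $\E[U_tH_t|x_t]=1$ and $\sum_u\pi(u|x)\xi(x,u)=0$, \eqref{eq:phi} gives $\E_\sigma[H_t\xi_t]=w_t$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}
Let $\bar\delta$ resist $\Sigma'$, take $\beta,\epsilon_1,t_1$ from Lemma~\ref{lem:growth}, and put $L:=\lceil\log_\beta n\rceil$. We claim that there are $\epsilon,p>0$ such that, for all large $n$,
\begin{equation}\label{eq:escape}
\PP\Big(\sum_{t\le L}D(\mu_t)>\epsilon^2\Big)\ge p.
\end{equation}
The claim is uniform over deterministic initial states and over decentralized strategies without $\omega^0$ (open-loop strategies if $\Sigma'=\{\sigma^*\}$).

The claim implies the lemma. Divide time into windows of length $L+1$. Condition on $\omega^0$ and on the joint history up to the states at the start of a window. Within the window, each agent then uses only its own new observations, so \eqref{eq:escape} applies. Thus $\sum_{t<T}\E D(\mu_t)\ge p\epsilon^2\lfloor T/(L+1)\rfloor$, and Lemma~\ref{lem:cost} gives \eqref{eq:lower}.

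Suppose that \eqref{eq:escape} fails. We will construct two trajectories that both stay near $\mu^*$ and whose difference grows exponentially. The constants $\epsilon$, $\Lambda\ge1$ and $p\le1/4$ are chosen at the end, and $K$ does not depend on them.

\textbf{Step 1: Uniform concentration.} Generate all actions and transitions from independent uniform variables, by inverting distribution functions. For a deterministic sequence $z=(z_t)$ in $\Delta(\X)$, run the agents with $z_t$ in place of $m_t$ in \eqref{eq:model}. Because the strategy is decentralized, the agents are now independent. Let $Q_z$ be the average of their $n$ path laws up to time $L$. Let $\hat\nu_t(z)$ be their empirical state-action distribution. Its mean $\nu_t(z)$ is the time-$t$ marginal of $Q_z$. The true system satisfies $\mu_t=\hat\nu_t(z)$ with $z=(m_s)$, outcome by outcome.

For every finite family $\mathcal Z$ of sequences, with probability at least $3/4$,
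\begin{equation}\label{eq:uniform}
\|\hat\nu_t(z)-\nu_t(z)\|\le K(t+1)/\sqrt n\qquad\text{for all }t\le L,\ z\in\mathcal Z,
\end{equation}
where $K$ does not depend on $\mathcal Z$. To see this, fix $(t,x,u)$ and regard an agent's index together with its uniform variables as a sample point. On any $v$ sample points, the events $\{(x_t,u_t)=(x,u)\}$ depend on $z$ only through the positions of at most $Kt$ thresholds, each among $v$ numbers. They therefore produce at most $(v+1)^{Kt}$ patterns as $z$ varies, so their VC dimension is at most $K(t+1)^2$. For a class of VC dimension at most $V\ge1$, the expected maximal deviation of empirical frequencies from their means is at most $K\sqrt{V/n}$ \cite[Sec.~8.3]{Vershynin}. The symmetrization and chaining proof of this bound needs only independence of the samples. By the bounded differences inequality, the maximal deviation exceeds its mean by $C(t+1)/\sqrt n$ with probability at most $\exp(-2C^2(t+1)^2)$. A union bound over $(t,x,u)$ with large $C$ proves \eqref{eq:uniform}.

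\textbf{Step 2: Smoothness, uniformly in the horizon.} The probability of a path under $Q_z$ is $\prod_sP(x_{s+1}|x_s,u_s,z_s)$ times a factor that does not depend on $z$. For a sequence $h$ in $\V$, put $Y_h:=\sum_s\partial_{h_s}\log P(x_{s+1}|x_s,u_s,z_s)$. This is a sum of martingale differences under $Q_z$, so $\E_{Q_z}Y_h^2\le K\|h\|^2$. Moreover,
\[
\partial_hQ_z=Y_hQ_z,\qquad \partial_h\partial_{h'}Q_z=\Big(Y_hY_{h'}+\sum_s\partial_{h_s}\partial_{h'_s}\log P\Big)Q_z .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:smooth}
\|\partial_hQ_z\|_1\le K\|h\|,\qquad\|\partial_h\partial_{h'}Q_z\|_1\le K\|h\|\,\|h'\| .
\end{equation}
On paths up to $x_t$, the same bounds hold with $h_{0:t-1}$ and $h'_{0:t-1}$. We write $Q_*$ for the law that corresponds to the constant sequence $m^*$.

\textbf{Step 3: A nearby neutral law.} We show that there is a deterministic $\sigma\in\Sigma'$ such that, on paths up to time $L$,
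\begin{equation}\label{eq:near}
\|Q_*-\sigma\|_1\le K\epsilon .
\end{equation}
Apply Step 1 to the family of all possible sequences $(m_t)_{t\le L}$. Since \eqref{eq:escape} fails, some outcome satisfies both \eqref{eq:uniform} and $\sum_{t\le L}D(\mu_t)\le\epsilon^2$. Let $z$ be its mean-field sequence. As $L^2/\sqrt n\to0$, for large $n$ we have
\begin{equation}\label{eq:near2}
\sum_{t\le L}D(\nu_t(z))\le2\epsilon^2,\qquad \|Q_z-Q_*\|_1\le K\epsilon,
\end{equation}
where the second bound uses \eqref{eq:smooth}. Hence all marginals of $Q_*$ are within $K\epsilon$ of $\mu^*$, and the $Q_*$-probability of leaving $\Su$ by time $L$ is at most $K\epsilon$.

Suppose first that $\Sigma'=\Sigma$. Modify $Q_*$ by switching to $\pi$ at the first time that a pair outside $\Su$ would be selected. The new law $Q'$ has transition kernel $P_*$ and is within $K\epsilon$ of $Q_*$. Its marginals $\nu'_t$ are supported on $\Su$ and are within $K\epsilon$ of $\mu^*$. If $\kappa$ is a large enough constant multiple of $\epsilon$, and $\epsilon$ is small enough that $\kappa<1$, then
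\[
\nu''_t:=\big(\mu^*-(1-\kappa)\nu'_t\big)/\kappa
\]
is a probability vector for every $t\le L$. By linearity, the state marginal of $\nu''_{t+1}$ is $\sum_{x,u}\nu''_t(x,u)P_*(\cdot|x,u)$. So the $\nu''_t$ are the marginals of a Markov law $Q''$ with kernel $P_*$. The law $\sigma:=(1-\kappa)Q'+\kappa Q''$, continued by $\pi$ after time $L$, is neutral and satisfies \eqref{eq:near}.

Suppose now that $\Sigma'=\{\sigma^*\}$ and that the strategy is open-loop. Then $g_t(\cdot|x)$ is the conditional law of $u$ given $x$ under $\nu_t(z)$. For small $\epsilon$, bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\pi(\cdot|x)\|g_t(\cdot|x))\le KD(\nu_t(z))$ and $\mathrm{KL}(m^*\|m_0)\le K\epsilon^2$. By the chain rule and \eqref{eq:near2}, $\mathrm{KL}(\sigma^*\|Q_*)\le K\epsilon^2$. Pinsker's inequality gives \eqref{eq:near} with $\sigma=\sigma^*$.

\textbf{Step 4: A perturbed system.} Put $a:=\Lambda/\sqrt n$ and
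\[
f_t:=\E_\sigma\Big[\frac{\bar\delta(x_0)}{m^*(x_0)}\one_{x_t}\Big]\in\V,\qquad\text{so that }f_0=\bar\delta,\quad\|f_t\|\le1.
\]
Consider a second system with the same initial states, strategy and uniform variables, and with empirical distributions $m'_t$ and $\mu'_t$. In its transitions, the mean-field is replaced by
\[
z'_t:=m'_t+af_t\one(t\le t_1).
\]
If this vector is outside $\Delta(\X)$, use $z'_t:=m'_t$ instead.

The likelihood ratio of the second system with respect to the first has at most $n(t_1+1)$ nontrivial factors. Those of one time step are conditionally independent, and each has conditional second moment at most $1+Ka^2$. The second moment of the ratio is thus at most $\exp(K\Lambda^2(t_1+1))$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tilt}
\PP\Big(\sum_{t\le L}D(\mu'_t)>\epsilon^2\Big)\le\Big(p\exp\big(K\Lambda^2(t_1+1)\big)\Big)^{1/2}\le\frac14,
\end{equation}
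provided that $p$ is small in terms of $\Lambda$ and $t_1$.

Apply Step 1 to the family of all possible values of $z:=(m_t)_{t\le L}$ and $z':=(z'_t)_{t\le L}$. With probability at least $1/4$, \eqref{eq:uniform} holds and both $\sum_{t\le L}D(\mu_t)$ and $\sum_{t\le L}D(\mu'_t)$ are at most $\epsilon^2$. Fix such an outcome. For small $\epsilon$ and large $n$, the exception in the definition of $z'_t$ does not occur, and both $z$ and $z'$ are within Euclidean distance $K\epsilon$ of the constant sequence $m^*$.

\textbf{Step 5: The contradiction.} Put $\delta:=(z'-z)/a$, so that $\delta_0=\bar\delta$. For $1\le t\le L$,
\begin{align*}
\frac{m'_t-m_t}{a}&\overset{(a)}{=}\frac{\E_{Q_{z'}}\one_{x_t}-\E_{Q_z}\one_{x_t}}{a}+\mathcal O(t/\Lambda)\\
&\overset{(b)}{=}\E_{Q_*}\big[(H_t-H_0)\one_{x_t}\big]+\mathcal O\big(\epsilon\|\delta_{0:t-1}\|+t/\Lambda\big)\\
&\overset{(c)}{=}\E_\sigma[H_t\one_{x_t}]-f_t+\mathcal O\big(\sqrt\epsilon\,\|\delta_{0:t-1}\|+t/\Lambda\big),
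\end{align*}
with implied constants that depend only on the model. Here $(a)$ is \eqref{eq:uniform}, and $(b)$ is Taylor's formula with \eqref{eq:smooth}. Equality $(c)$ follows from \eqref{eq:near} and the Cauchy--Schwarz inequality, since $H_t-H_0$ has second moment at most $K\|\delta_{0:t-1}\|^2$ under both laws. As $\delta_t=(m'_t-m_t)/a+f_t\one(t\le t_1)$, we obtain
\[
\|r_t\|\le K\sqrt\epsilon\,\|\delta_{0:t-1}\|+Kt/\Lambda+\one(t>t_1).
\]
Choose $\epsilon$ small and $\Lambda$ large so that \eqref{eq:smallres} holds, and then choose $p$ so that \eqref{eq:tilt} holds. Lemma~\ref{lem:growth} gives $N_L\ge\beta^L/2\ge n/2$. On the other hand, $N_L\le K\|\delta_{0:L}\|\le K\epsilon/a\le K\sqrt n$. This is impossible for large $n$, which proves \eqref{eq:escape}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:bounds}}\label{app:bounds}
\textbf{Step 1:} Let $\varrho$ be as in (b). Let $\bar\delta\ne0$ lie in the real invariant subspace of $A$ that belongs to the eigenvalues of modulus greater than $\varrho$. Suppose that a finitely supported sequence with $\delta_0=\bar\delta$ satisfies $\delta_{t+1}=A\delta_t+Bv_t$ and $\|v_t\|\le\theta N_t$, for some operator $B$ on $\V$. We show that
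\begin{equation}\label{eq:smallgain}
\theta\,\gamma(B)\ge\sqrt{\varrho^2-1},\qquad \gamma(B):=\max_{|\zeta|=\varrho}\|\I^{1/2}(\zeta I-A)^{-1}B\|.
\end{equation}
For $t<0$, put $v_t:=0$ and $\delta_t:=A^t\bar\delta$, inverting $A$ on the invariant subspace. Then $\varrho^{-t}\delta_t$ decays geometrically as $t\to-\infty$.

Under $\sigma^*$, the sequence $(\delta_{-j},\dots,\delta_0)$ has no defects. By \eqref{eq:residual}, its score satisfies $\bar\delta=\E_{\sigma^*}[H_j\one_{x_j}]$. The Cauchy--Schwarz inequality gives $\sum_x\bar\delta(x)^2/m^*(x)\le\E_{\sigma^*}H_j^2$. Letting $j\to\infty$, we find that $N_0^2\le\sum_{s<0}\delta_s^\top\I\delta_s$. Hence $N_t^2\le\sum_{s=-\infty}^{t-1}\delta_s^\top\I\delta_s$ for $t\ge0$, and $Z:=\sum_{t\in\mathbb Z}\varrho^{-2t}\delta_t^\top\I\delta_t$ is positive and finite. Now
\[
Z\overset{(a)}{\le}\gamma(B)^2\sum_t\varrho^{-2t}\|v_t\|^2\le\gamma(B)^2\theta^2\sum_{s\in\mathbb Z}\delta_s^\top\I\delta_s\sum_{t>s}\varrho^{-2t}=\frac{\gamma(B)^2\theta^2}{\varrho^2-1}\,Z,
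\]
where $(a)$ follows from Parseval's identity on the circle $|\zeta|=\varrho$. This proves \eqref{eq:smallgain}.

\textbf{Step 2:} For every $y\in\V$ we have $|y^\top\E_\sigma[H_t\xi_t]|\le N_t\|\Gamma^{1/2}y\|$. So the last term of \eqref{eq:response} equals $\Gamma^{1/2}v_t$ with $\|v_t\|\le\theta N_t$. If $\bar\delta$ is cancellable with gain $\theta$, switch to $\pi$ once $0$ is reached and apply \eqref{eq:smallgain} with $B=\Gamma^{1/2}$. This proves (b). If $\sigma^*$ $\eta$-cancels $\bar\delta$, then \eqref{eq:smallgain} holds with $B=I$, $v=e$ and $\theta=\eta$. This is impossible for small $\eta$, which proves (c).

\textbf{Step 3:} Let Assumption~\ref{as:control} hold. Given $\delta_0$, put $\delta_{t+1}:=A\delta_t+\theta w_t$ with $\theta w_t:=\one(t>d)G\delta_t$. This sequence reaches $0$, and $\|w_t\|\le KN_0/\theta$. For large $\theta$, Lemma~\ref{lem:steer} realizes $w$. Thus $\theta^*<\infty$.

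If $\rho(A)>1$, then $\theta^*>0$ by (b). If $\rho(A)\le1$, the sequence $\delta_t=A^t\delta_0$ has no residuals under $\sigma^*$, and $N_t$ grows at most polynomially. For every $k$ there is then a $t$ with $N_{t+k}\le(1+k^{-2})N_t$. By Lemmas~\ref{lem:taper} and~\ref{lem:repair}, $\delta_0$ is cancellable with every positive gain. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
\textbf{Step 1: The assumptions.} Put $a:=1+\lambda$ and $\psi(x,u):=u\one(x=1)$. Take $\mu^*(1,\pm1)=1/4$, $\mu^*(-1,1)=1/2$ and $W=\bar m^2/2$. With $w:=\mu(1,1)-\mu(1,-1)$,
\[
R(\mu)=\tfrac12\bar m^2+\tfrac12\big(\tfrac12\tanh(2a\bar m)+bw\big)^2+\mu(-1,-1).
\]
The numbers $\bar m$, $w$ and $\mu(-1,-1)$ are affine coordinates of $\mu$ that vanish at $\mu^*$, so Assumption~\ref{as:steady} holds. Identify $\delta\in\V$ with $\delta(1)-\delta(-1)$. Then $A=a$ and $\xi=b\psi$, and Assumptions~\ref{as:smooth} and~\ref{as:control} are immediate. Also
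\[
H_0=x_0\delta_0,\qquad S_\delta=\frac{a\delta y}{1+by\psi},\qquad \E[S_\delta^2|x,u]=\frac{a^2\delta^2}{1-b^2\psi^2}.
\]
In particular, $\I\ge1$, and $\I\to1$ as $(\lambda,b)\to(0,0)$.

\textbf{Step 2: A scalar recursion.} By linearity it suffices to consider $\delta_0=1$. Given the law up to $x_t$, neutrality at time $t$ requires only that $\E[u_t|x_t=1]=0$ and that $u_t=1$ when $x_t=-1$. By linear programming duality, the attainable values of $\E[H_t\psi(x_t,u_t)]/N_t$ form the interval $[-\chi_t,\chi_t]$, where
\[
\chi_t:=\tfrac12\min_{c\in\mathbb R}\E\big[\,|H_t/N_t-c|\;\big|\,x_t=1\big]\le1 .
\]
Hence $q_t:=\delta_t/N_t$ satisfies $q_0=1$ and
\begin{equation}\label{eq:q}
q_{t+1}=\frac{aq_t+v_t}{\sqrt{1+\I q_t^2}},
\end{equation}
where $v_t$ can be any number with $|v_t|\le\theta b\chi_t$. Fix $\kappa>0$ and let $\theta b=\kappa\lambda^{3/2}$.

\textbf{Step 3: The score is nearly Gaussian.} Fix $\eta\in(0,1)$ and an integer $t_0\ge4/\eta^2$. As $(\lambda,b)\to(0,0)$, we have $\delta_t\to1$ and $N_t^2\to t+1$ for $t\le t_0$, uniformly in $\sigma$. For small $\lambda$, the interval $[-\eta,\eta]$ is invariant under \eqref{eq:q}, because $a\eta/\sqrt{1+\eta^2}+\theta b\le\eta$. Therefore, for small $(\lambda,b)$,
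\[
\max_{s\le t}|\delta_s|\le\eta N_t\qquad\text{for all }t\ge t_0\text{ and all }\sigma\in\Sigma .
\]
For $t\ge t_0$, the martingale $(H_s/N_t)_{s<t}$ thus has increments $\mathcal O(\eta)$, and the sum of its conditional variances is $1+\mathcal O(\eta^2+b^2)$. By the martingale central limit theorem \cite[Ch.~3]{HH}, $H_{t-1}/N_t$ converges in law to a standard normal variable along any sequence of such martingales with $\eta,b\to0$. Conditioning on $x_t=1$ changes the law of the past by a density in $[1-b,1+b]$, and $|H_t-H_{t-1}|=\mathcal O(\eta N_t)$. Second moments are bounded, so the conditional law of $H_t/N_t$ converges in the Wasserstein-1 distance. Consequently, given $\epsilon>0$, we can fix $\eta$ so that for all small $(\lambda,b)$,
\begin{equation}\label{eq:chi}
|\sqrt{2\pi}\,\chi_t-1|\le\epsilon\qquad\text{for all }t\ge t_0\text{ and all }\sigma\in\Sigma.
\end{equation}

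\textbf{Step 4: The threshold.} Define
\[
v^*:=\max_{q\ge0}q\big(a-\sqrt{1+\I q^2}\big)=(1+o(1))(2\lambda/3)^{3/2}.
\]
The maximizer $q^*>0$ tends to $0$, so $q_{t_0}>q^*$ for small $(\lambda,b)$. Put $\kappa^*:=\sqrt{2\pi}\,(2/3)^{3/2}=\sqrt{16\pi/27}$.

If $\kappa<\kappa^*$, then \eqref{eq:chi} with small $\epsilon$ gives $|v_t|\le v^*$ for $t\ge t_0$. The map $q\mapsto(aq-v^*)/\sqrt{1+\I q^2}$ is increasing on $[0,\infty)$ and fixes $q^*$. Hence $q_t\ge q^*$ for all $t\ge t_0$. Since also $\delta_t>0$ for $t\le t_0$, $\delta_0$ is not cancellable with gain $\theta$.

If $\kappa>\kappa^*$, then \eqref{eq:chi} with small $\epsilon$ gives $\theta b\chi_t\ge v'$ for all $t\ge t_0$ and some $v'>v^*$. Choose $v_t:=-\min(aq_t,v')$ for $t\ge t_0$. At each step, either $q_{t+1}=0$ or
\[
0<q_{t+1}\le q_t-\frac{v'-v^*}{\sqrt{1+\I\eta^2}}.
\]
So $0$ is reached in finite time. It follows that $\theta^*b/\lambda^{3/2}\to\kappa^*$. \hfill$\blacksquare$

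\end{document}
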